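# PE-MARL: Patchwork Exploration Attains the Minimax Cooperative Regret on Lattices of Interacting Agents

Claude

*Autonomous unpublished manuscript*

***Abstract*—For $N$ cooperating agents with unknown kernel dynamics, the regret bound of OG-MARL after $H$ episodes is $\mathcal O(N\Gamma^{3/2}\sqrt H)$, where $\Gamma$ is an information gain. We determine the optimal dependence on all three quantities when the agents occupy a $D$-dimensional torus and interact with their neighbors through both dynamics and rewards. With $\Gamma$ the information gain of the local kernel, the minimax regret against the best joint policy is, up to logarithms,**

$$N+\sqrt{NH\Gamma}+\Gamma^{1-\alpha}\big(N\min\{H,\Gamma\}\big)^{\alpha},\qquad \alpha=\max\Big\{\frac12,\frac{2D-2}{3D-2}\Big\}.$$

**On rings and two-dimensional lattices, the team therefore learns as fast as one agent with $NH$ episodes, apart from a start-up cost. From dimension three on, coordination has an unavoidable polynomial price. Placing all agents on one site recovers the general Markov game, for which the same algorithm has regret $\widetilde{\mathcal O}(N\sqrt{\Gamma H})$. The algorithm needs neither additive dynamics nor messages.**

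***Index Terms*—Multi-Agent RL, Gaussian Processes, Minimax Regret**

## I. Introduction

A large team produces many transitions per episode, so it should learn a world-model quickly. To benefit, its members must try different things at the same time, which is costly when they are rewarded for coordinating. Existing regret bounds capture neither effect.

Wendl [20, Theorem 2] bounds the cooperative regret of OG-MARL by $\mathcal O(N\Gamma^{3/2}\sqrt H)$, given a calibrated consensus model. Sukhija et al. [16] have the same exponent for one agent, and Kakade et al. [8] obtain order $\Gamma\sqrt H$. Flynn et al. [6] reach $\sqrt{\Gamma H}$ for Bayesian regret under a Gaussian process (GP) prior. Hu and Simchi-Levi [7] find minimax rates in a different model, with Sobolev transition densities. Applied to a team, these bounds are multiplied by the reward range $N$.

Structure helps only in part. The worst-case factored bounds of [17] are of order $N^2\sqrt H$ for $N$ factors and team rewards. Work on networks treats localized policies [13] or linear-quadratic systems [15]. Speed-ups from pooling data are known for agents in separate copies of an environment [2, 5]. We treat interacting agents with nonlinear dynamics. Our contributions are:

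- An algorithm, PE-MARL, with the regret stated in the abstract (Theorem 2).
- A matching lower bound, which shows that the rate changes above dimension two (Theorem 3).
- A planning lemma that carries a team-wide experiment from the model to the true system, even when their joint trajectory laws are far apart (Lemma 3).

Several tools are borrowed. Learning one time step at a time through trusted transitions, with errors proportional to a policy's gap, follows [12]. Fixed-design GP intervals and their use in batches come from [10, 19]. Clipped design updates appear in [22], and trace-exponential potentials in [21]. The trade-off between patch size and boundary is familiar from cluster-randomized experiments [9].

## II. Problem Statement

### A. Markov Game on a Lattice

The $N$ agents are spread evenly over the $P=n^D$ sites of the torus $(\mathbb Z/n\mathbb Z)^D$, with distances in the maximum norm. Site $b$ has a state $s^b\in\mathbb R^{d_{\mathcal S}}$, and its agents choose a joint action $a^b\in\mathcal A$. Its *input* $x^b$ consists of the label $b$ and the states and actions of the sites within distance one. These have $d$ real coordinates in total. The dynamics are

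$$s^b_{\tau+1}=f(x^b_\tau)+\omega^b_\tau,\qquad \omega^b_\tau\sim\mathcal N(0,\sigma^2I)\text{ i.i.d.}\tag{1}$$

The average reward of the agents at $b$ is $r^b(x^b)\in[0,1]$. Every episode starts from the same state $s_0$. For $P=1$ there is no structural restriction, and (1) is the game of [20].

**Assumption 1** (Regularity)**.** *The functions $f$ and $r^b$ are $L_0$-Lipschitz in the real coordinates. The set $\mathcal A$ is compact. All coordinates of $f$, $s_0$ and the actions lie in $[-\rho_0,\rho_0]$.*

We bound $f$ rather than the state, because Gaussian noise leaves every compact set.

**Assumption 2** (RKHS)**.** *Every coordinate of $f$ has norm at most $B$ in the reproducing kernel Hilbert space of a bounded kernel $k$ on inputs.*

Only $f$ is unknown. As in [20], each agent observes the global state and its own action.

### B. Cooperative Objective

For $H\ge3$, let

$$J(\pi)=\frac NP\,\mathbb E_\pi\sum_{\tau\ge0}\gamma^\tau\sum_b r^b(x_\tau^b),\qquad R(H)=\sum_{h=1}^H\Big(\sup_\pi J(\pi)-J(\pi_h)\Big).$$

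Policies may be randomized and may depend on the history. The agents learn from the first $T=\lceil(1-\gamma)^{-1}\log(PH/(1-\gamma))\rceil$ transitions of each episode.

Put $\varrho=\sqrt d+\sqrt{2\log(PH)}$, and let $\mathcal X$ be the set of inputs whose state coordinates are at most $\rho_0+\sigma\varrho$ in absolute value. The information gain [14] is

$$\Gamma=\max\Big\{1,\ \sup_{z_1,\dots,z_{PH}\in\mathcal X}\tfrac12\log\det\big(I+\sigma^{-2}[k(z_i,z_j)]_{ij}\big)\Big\}.$$

We set $q=2-2/\max\{D,2\}$, so that $\alpha=q/(q+1)$.

The symbols $\lesssim$ and $\widetilde{\mathcal O}$ hide a polynomial in $d$, $B$, $(1-\gamma)^{-1}$ and $\log(PH/\delta+L_0+\rho_0+\sigma+1/\sigma)$, where $\delta$ is the failure probability. This polynomial depends only on $D$. The factor $N/P$ only rescales the regret, so we drop it in all proofs.

### C. Discretization and Causal Order

Let $\zeta=\min\{1,\sigma\}/(2\sqrt d\varrho(T+1)^2P^2H)$. Fix a finite action net and a finite state grid so fine that rounding moves an input by at most $\zeta/L_0$. The rounded inputs form a set $Z\subset\mathcal X$ with $\log|Z|\lesssim1$. From now on, policies use net actions. Write

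$$G=\sum_{\tau=0}^T\gamma^\tau\sum_br^b(x^b_\tau),\qquad J^*=\max_\pi\mathbb E_\pi G,\qquad\Delta(\pi)=J^*-\mathbb E_\pi G.$$

**Lemma 1** (Discretization)**.** $R(H)\le2+\sum_h\Delta(\pi_h)$.

*Proof.* Rewards after time $T$ total at most $1/H$. Rounding a joint action changes the step reward by at most $P\zeta$, and the next-state law by at most $P\zeta/\sigma$ in total variation. Optimal values lie in $[0,(T+1)P]$. By backward induction, unrestricted actions gain at most $(T+1)(P\zeta+(T+1)P^2\zeta/\sigma)\le1/H$. □

For $x\in\mathcal X$ with rounding $[x]\in Z$, let $\phi(x)=k([x],\cdot)/\sigma$. Outside $\mathcal X$, let $\phi=0$. All matrices below act on the span of these features, which has dimension at most $|Z|$.

A *node* is a pair $(\tau,b)$ with $0\le\tau\le T$. It *precedes* $(\tau',b')$ if $\tau<\tau'$ and $\operatorname{dist}(b,b')\le\tau'-\tau$. This relation is transitive. Counting itself, a node has at most $\kappa$ predecessors and at most $\kappa$ successors, where we set

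$$\kappa=(T+1)(2T+1)^D,\qquad\theta=\frac1{2\kappa},\qquad\Lambda=36\kappa^3T.$$

Induction on time gives the following *locality property*. If the outputs of some transitions are altered, while all actions and all other noise terms are kept, then only the inputs at their successors change.

## III. PE-MARL: Patchwork Exploration MARL

The algorithm runs in phases of decreasing accuracy $\varepsilon$. Each phase has stages $t=0,\dots,T-1$, and stage $t$ relearns the model of step $t$. We describe the models in Section III-A, the design of a stage in Section III-B, and its execution in Section III-C. Put

$$\delta_1=\frac{\delta}{2T\log_2(PH)},\qquad L=1+\log\frac{2d|Z|}{\delta_1},\qquad\beta=3\sqrt d\,\varrho\,(B+1+\sqrt{2L}).$$

### A. World-Models

Let $p(\cdot\mid x)$ be the density of $\mathcal N(f(x),\sigma^2I)$.

**Definition 1** (Calibrated Model)**.** *A layer is a pair of functions $(\mu,u)$ of the input, with $\|\mu\|_\infty\le\rho_0$ and $u\in[0,\theta]\cup\{1\}$. It predicts the next state $\mu(x)+\hat\omega$, where $\hat\omega$ is $\mathcal N(0,\sigma^2I)$ conditioned on $\|\hat\omega\|_2\le\sigma\varrho$. Let $\hat p(\cdot\mid x)$ be the density of this prediction. The layer is calibrated if*

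$$p(\cdot\mid x)\ge(1-u(x))\,\hat p(\cdot\mid x)\quad\text{for all }x.$$

*A model has one layer $(\mu_\tau,u_\tau)$ for each $\tau<T$, with independent noise at all nodes. It is calibrated if all its layers are.*

We write $\hat{\mathbb E}$, $\hat J^*$ and $\hat\Delta$ for expectations, the optimal value and gaps in the model. Model trajectories from $s_0$ stay in $\mathcal X$.

In stage $t$, site $b$ is *trusted* on a trajectory if $u<1$ at every predecessor of $(t,b)$. For a matrix $V\succeq I$, define

$$y_V(x)=\min\{1,\beta\|\phi(x)\|_{V^{-1}}\},\qquad Y_V=\sum_{b\text{ trusted}}y_V(x_t^b).$$

The stage seeks a target matrix $V$ with

$$\Lambda\,\hat{\mathbb E}_{\hat\pi}Y_V\le\hat\Delta(\hat\pi)+P\varepsilon\quad\text{for every policy }\hat\pi.\tag{2}$$

### B. Patchwork Design

*1) Partitions:* Consider the scales $\ell=(4T+4)2^i$, $i\ge0$. If $\ell\le n$, cut the cycle $\mathbb Z/n\mathbb Z$ into arcs with lengths in $[\ell,2\ell)$, and form a second partition by shifting the cuts by $\ell/2$. Products of these give $2^D$ partitions of the torus into *patches*. If $\ell>n$, use the whole torus as one patch.

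A site is *interior* if its ball of radius $T+1$ lies in its patch. There are $\widetilde{\mathcal O}(1)$ partitions in total, and at scale $\ell$:

- patches have at most $(2\ell)^D$ sites;
- each partition has at most $2D(T+1)P/\ell$ non-interior sites;
- every site is interior in at least one partition.

*2) Gain and cost:* Fix a policy $\hat\pi$, a partition and a matrix $V$. With sums over the trusted interior sites of a patch $Q$, put

$$X_Q=\frac{\sum_b\phi(x_t^b)\phi(x_t^b)^\top}{\max\{1,\sum_b\|\phi(x_t^b)\|^2_{V^{-1}}\}}.\tag{3}$$

Then $0\preceq X_Q\preceq V$. The increment, gain and cost of the policy and partition are

$$S=\sum_Q\hat{\mathbb E}_{\hat\pi}X_Q,\qquad g=\operatorname{tr}(V^{-1}S),\qquad c=\hat\Delta(\hat\pi)+P\varepsilon+(T+1)\,\#\{\text{non-interior sites}\}.$$

Whenever (2) fails, Lemma 4 supplies a policy and a partition with $c\le g\,\Xi(\varepsilon)$, where

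$$\Xi(\varepsilon)=K_0\big(\varepsilon^{-1}+\min\{\varepsilon^{-q},P^\alpha\}\big),\qquad\Lambda^2\le K_0\lesssim1.$$

Starting from $V=I$, we repeatedly take this pair and replace $V$ by $V+S/g$, until (2) holds. These *design steps* use only the model.

*3) Schedule:* For each partition that was used, let $w=\sum_i1/g_i$, summed over its design steps. Schedule $\lceil8Lw\rceil$ episodes for it. Assign to each such episode $j$ the averages

$$\bar S_j=\sum_i\frac{S_i}{g_iw},\qquad\bar c_j=\sum_i\frac{c_i}{g_iw}.$$

Let $C=\sum_j\bar c_j$, summed over the whole stage. For the final $V$, we have

$$\sum_j\bar S_j\succeq8L(V-I).\tag{4}$$

### C. PE-MARL Algorithm

*1) Potential:* Let $A_0=0$. For a list $\mathbf x$ of inputs, define

$$A_j(\mathbf x)=A_{j-1}+V^{-1/2}\Big(\tfrac14\bar S_j-\sum_{x\in\mathbf x}\phi(x)\phi(x)^\top\Big)V^{-1/2},\qquad\Psi_j(\mathbf x)=\frac{1+\operatorname{tr}e^{A_j(\mathbf x)}}{1+\operatorname{tr}e^{A_{j-1}}}.$$

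Adding inputs to $\mathbf x$ cannot increase $\Psi_j$. After episode $j$, set $A_j=A_j(\mathbf x_t)$, where $\mathbf x_t$ lists all $P$ inputs at time $t$.

*2) Planning:* Give every node an independent fictitious coin with success probability $\theta$. A node is *marked* if its coin succeeds or if $u=1$ there. Let $\mathbf x_t^{(\tau)}$ list the inputs $x^b_t$ for which no predecessor of $(t,b)$ at time $\tau$ or later is marked. Define

$$O_\tau=G-C\,\mathbb E_{\rm coins}\Psi_j\big(\mathbf x_t^{(\tau)}\big).\tag{5}$$

At time $\tau$, the team plays the first action of a continuation that maximizes $\hat{\mathbb E}O_\tau$, given the history so far. Backward induction over the finite action set defines this action.

*3) Update:* After the stage, fit a GP to its step-$t$ transitions only, with rounded inputs. On $\mathcal X$, let $\mu_t(x)$ be the posterior mean at $[x]$, clipped to $[-\rho_0,\rho_0]$. Let

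$$u_t(x)=\beta\|\phi(x)\|_{V^{-1}}+\frac2{PH}\quad\text{if this is at most }\theta,\qquad u_t(x)=1\quad\text{otherwise}.\tag{6}$$

Outside $\mathcal X$, set $(\mu_t,u_t)=(0,1)$.

**Algorithm 1** PE-MARL

1. Initialize every layer to $(0,1)$.
2. **For** $\varepsilon=\Lambda/2,\Lambda/4,\dots$, **while** $10\,\Gamma\,\Xi(\varepsilon)\le PH\varepsilon$, and **for** $t=0,\dots,T-1$:
   - **(a)** compute $V$ and the schedule;
   - **(b)** play the scheduled episodes with the planner (5);
   - **(c)** replace layer $t$ as in (6).
3. Play an optimal policy of the final model in all remaining episodes.

The run stops when $H$ episodes have been played. In every phase, the condition in line 2 implies

$$\varepsilon\ge2\Lambda/(PH),\qquad2\Gamma\le PH.\tag{7}$$

With fixed tie-breaking, the algorithm is a deterministic function of the observed states. Each agent can therefore compute the other agents' actions, and no messages are needed. This is coordination by convention [4].

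## IV. Convergence of the World-Model

### A. Comparing the Model with the True System

In a calibrated model, a true transition can be generated as follows. With probability $1-u(x)$, use the model's prediction. Otherwise a *fault* occurs, and the next state is drawn from $(p-(1-u)\hat p)/u$. Given the input, the fault is independent of the model noise. The expected number of faults is

$$\mathcal E(\pi)=\mathbb E_\pi\sum_{\tau<T}\sum_bu_\tau(x^b_\tau).$$

**Lemma 2** (From the System to the Model)**.** *Let the model be calibrated. The true trajectory of any policy $\pi$ can be coupled with the model trajectory of some policy $\hat\pi$ such that:*

1. *$\mathbb E_\pi G\le\hat{\mathbb E}_{\hat\pi}G+\kappa\mathcal E(\pi)$.*
2. *If $(t,b)$ has no faulty predecessor, then its two inputs agree and $b$ is trusted on the model trajectory.*

*Proof.* Generate the true trajectory as above, and run the model with the same actions and the same model noise. The actions depend only on past model noise and independent randomness, so they define a randomized policy $\hat\pi$ in the model.

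By locality, inputs differ only at successors of faults, which gives the first claim. If $(t,b)$ has no faulty predecessor, the inputs agree there and at all its predecessors. Each of these predecessors has $u<1$, since $u=1$ forces a fault. □

The policy $\hat\pi$ depends on $f$ and is used only in the analysis. In the opposite direction we need a policy that the agents can compute.

**Lemma 3** (From the Model to the System)**.** *Let the model be calibrated and $C\ge0$. The policy $\pi$ of the planner (5) satisfies*

$$\mathbb E_\pi\big[G-C\Psi_j(\mathbf x_t)\big]\ge\max_{\hat\pi}\hat{\mathbb E}_{\hat\pi}O_0-\kappa\mathcal E(\pi).$$

*Proof.* Let $W_\tau$ be the optimal model value of $O_\tau$, given the history up to $s_\tau$. Then $W_0$ is the maximum in the statement, and $W_T=G-C\Psi_j(\mathbf x_t)$ under $\pi$. It suffices to show

$$\mathbb E[W_{\tau+1}\mid\text{history up to }a_\tau]\ge W_\tau-\kappa\sum_bu_\tau(x^b_\tau).\tag{8}$$

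Draw the model's next state $\hat s$ and independent uniform variables $U^b\in[0,1]$. Let the coin of $(\tau,b)$ succeed if $U^b\le\theta$, and let a fault occur if $U^b\le u_\tau(x^b_\tau)$. Every faulty node is then marked. The true next state $s$ equals $\hat s$ at all other sites.

Run the $O_\tau$-optimal continuation from $\hat s$. This trajectory is independent of the coins, and the expectation of $O_\tau$ along it is $W_\tau$. Run a second model trajectory from $s$, with the same future noise, actions and coins. For fixed $s$ and $\hat s$, this is an admissible continuation from $s$. Its expected $O_{\tau+1}$ is therefore at most $W_{\tau+1}$.

By locality, the two returns differ by at most $\kappa$ per fault. Suppose $b$ contributes to $\mathbf x_t^{(\tau)}$ on the first trajectory. Then no fault at time $\tau$ precedes $(t,b)$, so the trajectories agree at $(t,b)$ and at all its predecessors. Hence $b$ contributes the same input to $\mathbf x_t^{(\tau+1)}$ on the second trajectory. The second value of $\Psi_j$ is thus no larger than the first. Taking expectations proves (8). □

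### B. The Price of Information

**Lemma 4** (Cost per Unit Gain)**.** *There is a $K_0$ with $\Lambda^2\le K_0\lesssim1$ such that the following holds for every model, stage, $V\succeq I$ and $\varepsilon\in[1/(PH),\Lambda]$. If (2) fails, then some policy and partition satisfy $c\le g\,\Xi(\varepsilon)$.*

*Proof.* We choose one policy and compare two partitions.

*a) Choice of policy:* Write $Y=Y_V$ and $m=\lceil\log_2(2\Lambda/\varepsilon)\rceil$. For $0\le i\le m$, put

$$\Lambda_i=\Lambda(1+i/m),\qquad v_i=\max_{\hat\pi}\hat{\mathbb E}_{\hat\pi}[G+\Lambda_iY]-\hat J^*.$$

The $v_i$ are nondecreasing, with $v_0>P\varepsilon$ and $v_m\le2\Lambda P$. Hence $v_{i+1}\le2v_i$ for some $i<m$. Let $v=v_i$ and $\eta=v/P\in(\varepsilon,2\Lambda]$. Let $\hat\pi$ be the backward-induction maximizer for $\Lambda_i$.

Evaluating $\hat\pi$ at $\Lambda_{i+1}$ gives $(\Lambda/m)\hat{\mathbb E}Y\le v$. Together with $\Lambda_i\hat{\mathbb E}Y=v+\hat\Delta(\hat\pi)$, this yields

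$$\hat{\mathbb E}Y\ge\frac v{2\Lambda},\qquad\hat\Delta(\hat\pi)\le2mv.\tag{9}$$

*b) Small patches:* Sites with $y_V<\eta/(4\Lambda)$ contribute at most $v/(4\Lambda)$ to $Y$. Split the other values of $y_V$ into dyadic ranges. By (9), there is a $\lambda\in[\eta/(4\Lambda),1]$ such that the expected number of trusted sites with $y_V\ge\lambda$ is $\gtrsim v/\lambda$.

Take the smallest scale $\ell\ge\lambda^{-2/D}$. For one of its partitions, interior sites carry at least a $2^{-D}$ share of this expectation. If patch $Q$ has $n_Q$ such interior sites, then $n_Q\lambda^2\le(2\ell)^D\lambda^2\lesssim1$. Therefore

$$\operatorname{tr}(V^{-1}X_Q)\ge\min\{1,n_Q\lambda^2/\beta^2\}\gtrsim n_Q\lambda^2.$$

Thus $g\gtrsim v\lambda$, while $c\lesssim v+P\lambda^{2/D}$. Since $\lambda^{2/D}\le\lambda^{2-q}$, $q\ge1$ and $\eta\lesssim\lambda\le1$,

$$c/g\lesssim\lambda^{-1}+\lambda^{1-q}/\eta\lesssim\eta^{-q}.\tag{10}$$

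*c) One patch:* We first show that $Y$ is rarely much larger than $v+\sqrt P$. Let $W_\tau$ be the optimal value function for either $G+\Lambda_iY$ or $G+\Lambda_{i+1}Y$. On every trajectory, that objective is at most

$$W_0+\sum_{\tau<T}\big(W_{\tau+1}-\hat{\mathbb E}[W_{\tau+1}\mid\text{history up to }a_\tau]\big).$$

Equality holds when optimal actions are played.

Changing one component $s^b_{\tau+1}$ changes $W_{\tau+1}$ by at most $3\kappa\Lambda$. Indeed, either optimal continuation can be replayed from the other state with the same noise and actions. This alters inputs and trust only at successors of $(\tau,b)$.

The $P$ components of the next state are conditionally independent. By McDiarmid's inequality [11], each summand exceeds $z$ in absolute value with probability at most $2\exp(-2z^2/(9\kappa^2\Lambda^2P))$. Along $\hat\pi$, subtract the equality for $\Lambda_i$ from the inequality for $\Lambda_{i+1}$. With probability at least $1-\varepsilon/(4\Lambda)$, we obtain

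$$(\Lambda/m)\,Y\le v+\widetilde{\mathcal O}(\sqrt P).$$

On this event $Y\le\bar Y$, for a constant $\bar Y\lesssim v+\sqrt P$. Since $Y\le P$ always, (9) gives $\hat{\mathbb E}\min\{Y,\bar Y\}\ge v/(4\Lambda)$.

For the one-patch partition, the Cauchy–Schwarz and Jensen inequalities give

$$g\ge\hat{\mathbb E}\min\Big\{1,\frac{Y^2}{\beta^2P}\Big\}\ge\frac{(\hat{\mathbb E}\min\{Y,\bar Y\})^2}{\bar Y^2+\beta^2P}\gtrsim\frac{v^2}{v^2+P}.$$

Here every site is interior, so $c\lesssim v$ and

$$c/g\lesssim P\eta+1/\eta.\tag{11}$$

*d) Conclusion:* Choose the better of (10) and (11). The claim follows from $\eta>\varepsilon$ and $\min\{\eta^{-q},P\eta\}\le(\eta^{-q})^{1-\alpha}(P\eta)^\alpha=P^\alpha$. □

**Lemma 5** (Patchwork)**.** *In every stage, the design ends after fewer than $10\Gamma$ steps, and $C\lesssim P+\Gamma\,\Xi(\varepsilon)$. Moreover, for each scheduled episode $j$ and any $A_{j-1}$,*

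$$\max_{\hat\pi}\hat{\mathbb E}_{\hat\pi}O_0\ge\hat J^*-\bar c_j+P\varepsilon-C.$$

*Proof.* *a) Number of steps:* Starting from $I$, add $PH$ matrices $\phi\phi^\top$ one by one. Each time, choose the feature of largest norm under the current inverse. Call the result $U$. Then $\log\det U\le2\Gamma$, and the successive maxima do not increase. By (7),

$$\max_x\|\phi(x)\|^2_{U^{-1}}\le e^{2\Gamma/(PH)}-1\le4\Gamma/(PH).$$

Let $\Sigma$ be any nonnegative combination of matrices $\phi\phi^\top$ with total weight at most $PH$. It follows that

$$\log\det(I+\Sigma)\le\log\det U+\operatorname{tr}(U^{-1}\Sigma)\le6\Gamma.\tag{12}$$

Each design step adds weight at most $P/g\le\Xi(\varepsilon)/\varepsilon$, because $c\ge P\varepsilon$. It raises $\log\det V$ by at least $\log2$, because $\operatorname{tr}(V^{-1}S/g)=1$. After $\lfloor10\Gamma\rfloor\ge9\Gamma$ steps, the total weight would be at most $PH$ by line 2 of Algorithm 1. This would contradict (12).

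Rounding up the schedule adds at most one episode per partition, each with $\bar c_j\lesssim P$. Hence $C\le8L\sum_ic_i/g_i+\widetilde{\mathcal O}(P)$, which gives the bound on $C$.

*b) A patchwork policy:* Take the partition of episode $j$. Each patch $Q$ independently draws one of that partition's design steps, choosing $i$ with probability $1/(g_iw)$. It simulates a copy of the entire model under the policy of step $i$. The copy uses the actual model noise at sites in $Q$ and fresh noise elsewhere. The sites in $Q$ play the copy's actions.

The copies are independent. By locality, the rewards, inputs and trust of interior sites agree with those in their copy. The policy's model return is therefore at least $\hat J^*-\bar c_j+P\varepsilon$.

*c) Its potential:* Form $X_Q$ from the copy of patch $Q$, using the matrix of the step it drew. Obtain $X_Q'$ by deleting from the numerator of (3) every site with a successful coin among its predecessors. These coins lie in $Q$, so the $X'_Q$ are independent. Each site survives with probability at least $1-\kappa\theta=1/2$.

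With the final $V$, put $\tilde X_Q=V^{-1/2}X'_QV^{-1/2}$. Then

$$0\preceq\tilde X_Q\preceq I,\qquad\sum_Q\mathbb E\tilde X_Q\succeq\tfrac12V^{-1/2}\bar S_jV^{-1/2}.$$

Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\log\mathbb Ee^{-\tilde X_Q}\preceq-\frac12\mathbb E\tilde X_Q$.

For a fixed symmetric $A$ and a random symmetric $X$, [18, Corollary 3.3] states that $\mathbb E\operatorname{tr}e^{A+X}\le\operatorname{tr}e^{A+\log\mathbb Ee^X}$. Applying this to one patch at a time gives

$$\mathbb E\operatorname{tr}\exp\Big(A_{j-1}+\tfrac14V^{-1/2}\bar S_jV^{-1/2}-\sum_Q\tilde X_Q\Big)\le\operatorname{tr}e^{A_{j-1}}.$$

The sum of $\phi\phi^\top$ over $\mathbf x_t^{(0)}$ dominates $\sum_QX'_Q$. Hence $\mathbb E\Psi_j(\mathbf x_t^{(0)})\le1$, which together with b) proves the claim. □

### C. Accuracy of the Learned Model

**Theorem 1** (World-Model Convergence)**.** *Let Assumptions 1 and 2 hold. With probability at least $1-\delta$, every model used by Algorithm 1 is calibrated and satisfies*

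$$\kappa\mathcal E(\pi)\le\tfrac12\big(\Delta(\pi)+P\varepsilon\big)\quad\text{for all }\pi.\tag{13}$$

*Here $\varepsilon$ is the accuracy of the latest phase begun, or $\Lambda$ if there is none. On the same event, the episodes of each stage satisfy $\sum_j\Delta(\pi_j)\le2LC$.*

*Proof.* Call a fault *first* if it has no faulty predecessor. Let $F_t(\pi)$ be the expected number of first faults at step $t$. It depends only on layers $0,\dots,t$. We prove by induction over the stages that each new layer is calibrated and that

$$F_t(\pi)\le6\kappa\big(\Delta(\pi)+P\varepsilon\big)/\Lambda\quad\text{for all }\pi.\tag{14}$$

*a) The current model:* Every fault is a first fault or a successor of one. By (14), the layers built in a phase of accuracy $\varepsilon$ contribute at most $(\Delta(\pi)+P\varepsilon)/(6\kappa)$ to $\mathcal E(\pi)$. The initial layers obey this bound with $\varepsilon=\Lambda$. The current model combines layers of accuracies $\varepsilon$ and $2\varepsilon$, so it satisfies (13).

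Apply Lemma 2 to an optimal policy, and Lemma 3 with $C=0$. Together with (13), they give

$$|\hat J^*-J^*|\le P\varepsilon/2.\tag{15}$$

*b) Regret and coverage:* Condition on everything before the stage. Lemmas 3 and 5, with (13) and (15), give

$$\mathbb E[\Psi_j(\mathbf x_t)\mid\text{earlier episodes}]\le1+\frac{\bar c_j-\Delta(\pi_j)/2}{C}.$$

Therefore

$$(1+\operatorname{tr}e^{A_j})\exp\Big(\sum_{i\le j}\frac{\Delta(\pi_i)/2-\bar c_i}C\Big)$$

is a nonnegative supermartingale with initial value at most $1+|Z|$. Let $M$ be the number of episodes played in the stage. By Markov's inequality, with probability at least $1-\delta_1$,

$$\log(1+\operatorname{tr}e^{A_M})+\frac1{2C}\sum_{j\le M}\Delta(\pi_j)\le L.$$

Both terms are nonnegative, so the regret claim follows.

Suppose the stage is completed, and let $\Sigma$ be the sum of $\phi\phi^\top$ over its time-$t$ inputs. Then $A_M\preceq LI$ and (4) imply $\Sigma\succeq LV-2LI$. Hence

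$$I+\Sigma\succeq V/2.\tag{16}$$

If the schedule is empty, then $V=I$ and both conclusions are immediate.

*c) Calibration:* Within the stage, a policy depends on earlier episodes only through their time-$t$ inputs. All these inputs are thus functions of the noise at steps before $t$. They are independent of the noise at step $t$, and we condition on them.

Let $z_i$ be the rounded data inputs, of which there are at most $PH$. Let $\chi$ be the vector of GP prediction weights at $z\in Z$. The posterior variance is

$$\varsigma^2(z)=\Big\|k(z,\cdot)-\sum_i\chi_ik(z_i,\cdot)\Big\|_k^2+\sigma^2\|\chi\|_2^2=\sigma^2\|\phi(z)\|^2_{(I+\Sigma)^{-1}}.$$

In each coordinate, the prediction error at $z$ has three parts:

- an approximation error of at most $B\varsigma$;
- a rounding error of at most $\zeta\sqrt{PH}\|\chi\|_2\le\varsigma$;
- a centered Gaussian of variance at most $\varsigma^2$.

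With probability at least $1-\delta_1$, the Gaussian parts are at most $\sqrt{2L}\,\varsigma$ for all $z$ and all coordinates. Clipping cannot increase the error. By (16), $\xi=\|f(x)-\mu_t(x)\|_2/\sigma$ then satisfies

$$2\varrho\,\xi\le\beta\|\phi(x)\|_{V^{-1}}+1/(PH)\quad\text{on }\mathcal X.$$

If $u_t(x)=1$, there is nothing to check. Otherwise $\xi\le1$. Truncating the noise removes mass at most $1/(PH)$, so on the support of $\hat p$,

$$\frac p{\hat p}\ge\Big(1-\frac1{PH}\Big)e^{-\varrho\xi-\xi^2/2}\ge1-\frac1{PH}-2\varrho\xi\ge1-u_t(x).$$

*d) First faults:* Given $\pi$, take $\hat\pi$ from Lemma 2 for the model before the update. By (13) and (15), $\hat\Delta(\hat\pi)\le\frac32\Delta(\pi)+P\varepsilon$. On $\mathcal X$, the new layer has $u_t\le2\kappa(y_V+2/(PH))$. Earlier layers are unchanged. The second claim of Lemma 2, followed by (2) and (7), gives

$$F_t(\pi)\le2\kappa\big(\hat{\mathbb E}_{\hat\pi}Y_V+2/H\big)\le6\kappa\big(\Delta(\pi)+P\varepsilon\big)/\Lambda.$$

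This is (14). By (7) there are at most $T\log_2(PH)$ stages, and each fails with probability at most $2\delta_1$. □

## V. Regret Analysis

### A. Upper Bound

**Theorem 2** (Cooperative Regret)**.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, PE-MARL satisfies*

$$R(H)\le\frac NP\,\widetilde{\mathcal O}\Big(P+\sqrt{PH\Gamma}+\Gamma^{1-\alpha}\big(P\min\{H,\Gamma\}\big)^\alpha\Big).$$

*Proof.* Work on the event of Theorem 1. Let $\varepsilon_*$ be the last accuracy allowed by line 2 of Algorithm 1, or $\Lambda$ if none is allowed.

By Lemma 5, each stage has regret $\lesssim P+\Gamma\,\Xi(\varepsilon_*)\lesssim P+PH\varepsilon_*$. There are $\widetilde{\mathcal O}(1)$ stages. For the final policy, Lemma 3 with $C=0$, together with (13) and (15), gives $\Delta\le2P\varepsilon_*$. By Lemma 1,

$$R(H)\lesssim P+PH\varepsilon_*.$$

The condition in line 2 fails at $\varepsilon_*/2$, so

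$$PH\varepsilon_*\lesssim\Gamma/\varepsilon_*+\Gamma\min\{\varepsilon_*^{-q},P^\alpha\}.$$

If the first term on the right is the larger, then $PH\varepsilon_*\lesssim\sqrt{PH\Gamma}$. Otherwise $PH\varepsilon_*\lesssim\min\{(PH)^\alpha\Gamma^{1-\alpha},\Gamma P^\alpha\}$, which is the third term in the statement. □

### B. Lower Bound

**Theorem 3** (Minimax Optimality)**.** *Let $N=P=n^D$, and let $K$ be an integer with $2\le K\le NH$. There are rewards and a kernel with $\sigma=B=1$, $L_0=2$, $d\le2\cdot3^D$, $\rho_0=\mathcal O(K+\sqrt{\log(NHT)})$ and $\Gamma\le K\log(1+NH)$ with the following property. For every algorithm, even a centralized one, some $f$ satisfying Assumptions 1 and 2 gives*

$$\mathbb ER(H)\ge c_D\,\gamma\Big(N+\sqrt{NHK}+K^{1-\alpha}\big(N\min\{H,K\}\big)^\alpha\Big).$$

*The constant $c_D>0$ depends only on $D$.*

*Proof.* It suffices to prove each of the three terms separately.

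*a) Instances:* States are scalar and $\mathcal A=\{1,\dots,K\}$. Every site starts at $\bar s=2+\sqrt{2\log(NHT)}$. Let $\psi$ equal $0$ below $\bar s-1$, equal $1$ above $\bar s$, and be linear in between. For a hidden action $z$ and $\varepsilon\in(0,1]$, set

$$f_z(x^b)=\varepsilon\,\psi(s^b)\mathbf 1\{a^b=z\},\qquad r^b=\tfrac12\Phi(s^b)+\tfrac12\mathbf 1\{\text{all neighbors of }b\text{ play }a^b\},$$

where $\Phi$ is the standard normal distribution function. The kernel is $\psi(s)\psi(s')\mathbf 1\{a=a'\}$, applied to a site's own state and action. It has rank $K$ and is bounded by one, which gives the bound on $\Gamma$.

Consider time $0$ of episode $h$. Let $n_{h,z}$ count the sites that play $z$, and let $\partial_h$ count the sites that disagree with a neighbor. Since $\psi$ is nondecreasing, playing $z$ everywhere maximizes every reward for every noise sequence. Also $\mathbb E\Phi(\varepsilon+\omega)-\frac12=\Phi(\varepsilon/\sqrt2)-\frac12\ge\varepsilon/5$. Hence

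$$\mathbb E_zR(H)\ge\mathbb E_z\sum_h\Big(\frac{\partial_h}2+\frac{\gamma\varepsilon}{10}(N-n_{h,z})\Big).\tag{17}$$

We average over a uniform $z$. With $\varepsilon=1$, the first episode alone contributes at least $\gamma N/20$.

*b) Change of measure:* We compare with $f=0$, as in [1]. Fix $m\ge1$ and put $\varepsilon=1/(4\sqrt m)$. Call $z$ *heavy* once $\sum_hn_{h,z}\ge m$. Stop the observations just after the actions that make $z$ heavy have been chosen.

By then, fewer than $m$ time-$0$ transitions with action $z$ have been observed. A later transition is informative only if $\psi(s^b)>0$, which has probability at most $1/(NHT)$. The relative entropy between the stopped laws under $0$ and $f_z$ is thus at most $(m+1)\varepsilon^2/2\le1/16$. By Pinsker's inequality, every event $E_z$ determined by the stopped record satisfies

$$\mathbb P_z(E_z)\le\mathbb P_0(E_z)+0.18.\tag{18}$$

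*c) The second term:* Take $m=3NH/(2K)\le3NH/4$. At most $2K/3$ actions become heavy. By (18), the hidden action never becomes heavy with average probability at least $0.15$. Then (17) gives regret of order $\gamma NH/\sqrt m$, which is of order $\gamma\sqrt{NHK}$.

*d) The third term:* We may assume $D\ge3$ and $K,N\ge32$. Otherwise this term is at most a constant times the other two. Consider only the first $H'=\min\{H,\lfloor K/16\rfloor\}$ episodes, and note that $NH'\ge K$. Put

$$m=(NH'/K)^{2D/(3D-2)}\in[1,NH'/32],\qquad\partial^*=Km^{1-1/D}/(32D).$$

Let $E_z$ be the event that $z$ becomes heavy in an episode $h\le H'$ with $\partial_1+\dots+\partial_h<\partial^*$.

The grid isoperimetric inequality [3] implies that at least $|A|^{1-1/D}$ grid edges leave any set $A$ of at most $N/2$ sites. At least $|A|^{1-1/D}/(2D)$ sites of $A$ therefore have a neighbor outside $A$.

At most $K/16$ actions are ever played by a majority. Any other heavy action contributes at least $m^{1-1/D}/(2D)$ to $\sum_h\partial_h$, because $x\mapsto x^{1-1/D}$ is subadditive. So at most $K/8$ of the events $E_z$ occur on any trajectory. By (18), the average of $\mathbb P_z(E_z)$ is below $1/2$.

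If $E_z$ fails, then either $\sum_{h\le H'}\partial_h\ge\partial^*$, or $z$ is not heavy after $H'$ episodes. By (17), the average regret is at least

$$\frac12\min\Big\{\frac{\partial^*}2,\ \frac{\gamma(NH'-m)}{40\sqrt m}\Big\}.$$

Finally, $Km^{1-1/D}=NH'/\sqrt m=K^{1-\alpha}(NH')^\alpha$ and $H'\ge\min\{H,K\}/32$. □

With $\delta=1/H$, Theorem 2 also bounds the expected regret, so the two theorems match. The hard instances have additive dynamics in the sense of [20, Assumption 4]. That assumption therefore cannot improve the rate.

## VI. Special Cases

*a) General Markov games:* For $P=1$, Theorem 2 gives $\widetilde{\mathcal O}(N\sqrt{\Gamma H})$. At fixed dimension, this improves [20] by a factor $\Gamma$ and [8] by a factor $\sqrt\Gamma$, up to logarithms. If $\Gamma$ grows like $H^\nu$, the bound is sublinear for every $\nu<1$. The bounds of [20] and [8] require $\nu<1/3$ and $\nu<1/2$, respectively.

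*b) Rings and two-dimensional lattices:* Let $P=N$ and $D\le2$. The regret is $\widetilde{\mathcal O}(N+\sqrt{NH\Gamma})$. For agents with a common local law, the kernel ignores the label, and $\Gamma$ is the information gain of one $d$-dimensional kernel. If $\Gamma\lesssim(NH)^\nu$, each agent's share of the total regret is polylogarithmic once $N\ge H^{(1+\nu)/(1-\nu)}$. Rewards may still differ between agents.

*c) Higher dimensions:* For $D\ge3$, the third term exceeds the second when $\Gamma/N<H<\Gamma N^{2\alpha-1}$. For example, at $H=\Gamma=N$ the minimax regret has order $N^{3/2}$ in dimension two and $N^{11/7}$ in dimension three.

## VII. Limitations

The result is statistical. Like [20, Theorem 2], it uses exact joint planning with known rewards, and we make no claim of computational efficiency. The executed policies are history-dependent, and the initial state is fixed.

We have not optimized the powers of $d$, $(1-\gamma)^{-1}$ or the logarithms. For $P=1$, the dimension $d$ includes all agents' actions, and the hidden factors can outweigh the gain when $\Gamma$ is itself polylogarithmic. The lower bound is a worst case over kernels of a given information gain, so particular kernels may be easier. Graphs of exponential growth are not covered.

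## VIII. Conclusion

We determined, up to logarithms, the minimax cooperative regret for kernel dynamics on lattices, jointly in the number of agents, the number of episodes and the information gain. Reaching accuracy $\varepsilon$ calls for experiments on patches of about $\varepsilon^{-2}$ agents, whose boundaries cost $\varepsilon^{2/D}$ per agent. This cost stays within the target accuracy exactly when $D\le2$.
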